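# The Limits and Possibilities of Randomization in Pessimistic Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we have labeled and unlabeled data, and a linear classifier defined by a decreasing convex margin-based loss. It is known that no semi-supervised classifier beats the supervised one for every labeling of the unlabeled data. We ask whether a *randomized* procedure can do so with probability $1-\delta$, again for every labeling. For small $\delta$, the losses fall into exactly three classes: no improvement is possible, the best improvement is positive but exponentially small in $1/\delta$, or the improvement can be arbitrarily large. The hinge, logistic and exponential losses represent the three classes. For linearly independent unlabeled objects we determine the smallest attainable $\delta$ up to a universal constant. For the exponential loss, the largest fraction of the loss that can be removed is asymptotically $\delta/2$.

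## 1 Introduction

Unlabeled data can make a classifier worse, which has prompted a search for semi-supervised methods that come with a guarantee. Loog (2016) and Krijthe and Loog (2017) constructed classifiers whose loss on the labeled and unlabeled objects never exceeds that of the supervised classifier, whatever the missing labels are. Krijthe and Loog (2018) then showed that such an improvement is impossible for decreasing margin-based losses. Their theorem applies equally to the hinge, logistic and exponential losses.

### 1.1 Safety and Randomization

The proof of that theorem looks at the proposed classifier and then chooses a labeling that punishes it. The true labels, however, are fixed before the learner acts. This order is irrelevant for a deterministic learner, but it matters for one that tosses coins.

We therefore ask: **with what probability can a randomized procedure beat the supervised classifier, if it must do so for every labeling?** The data set stays fixed and nothing is assumed about the missing labels. The probability refers to the learner's coins alone.

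One might expect the answer to be $1/2$, which is what a small step in a random direction typically achieves. It can be much larger. Suppose ridge-regularized logistic regression assigns confidences $0.6$, $0.8$ and $0.9$ to three linearly independent unlabeled objects. The construction in Section 4.1 gives four classifiers such that, for each of the eight labelings, at least three have a strictly smaller loss than the supervised classifier.

### 1.2 The Size of the Improvement

A likely improvement may still be negligible, so we also ask how large it can be. As in Krijthe and Loog (2018), performance is the classifier's own surrogate loss, summed over all objects, with the regularizer held fixed. Let $\Gamma_\phi(\delta)$ be the largest decrease that can be guaranteed with probability $1-\delta$ on the most favorable data set, of any size and dimension. Since the loss is a sum over arbitrarily many objects, it is not evident that this quantity is ever finite.

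### 1.3 Outline

Our main conclusion (Corollary 1) classifies all decreasing convex losses by an explicit criterion. For small $\delta$, exactly one of the following holds:
$$
\Gamma_\phi(\delta)=0,\qquad 0<\Gamma_\phi(\delta)\le C_\phi\,2^{-1/(8\delta)},\qquad \Gamma_\phi(\delta)=\infty .
$$
In particular, no loss lies between the exponentially small and the infinite.

Section 2 introduces the setting and the criterion. Section 3 bounds the probability and the size of an improvement. Section 4 constructs procedures and gives matching bounds for individual data sets (Theorem 3) and for relative improvements (Theorem 5). Section 5 treats common losses, and Section 6 relates the results to earlier work.

## 2 Preliminaries

Throughout, $\phi:\mathbb R\to\mathbb R$ is convex and decreasing, not necessarily strictly. The supervised objective $R(\mathbf w)$ is the sum of $\phi(y\,\mathbf x^\top\mathbf w)$ over the labeled objects, plus a finite, nonnegative, convex regularizer. Let $\mathbf w_{\rm sup}\in\mathbb R^d$ be a minimizer.

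### 2.1 Randomized Procedures

Let $\mathbf x_1,\dots,\mathbf x_U$ be the unlabeled objects, with $U\ge1$. Negating an object together with its label changes no loss, so we assume
$$s_i=\mathbf x_i^\top\mathbf w_{\rm sup}\ge0 .$$
A hard labeling is a vector $\mathbf z\in\{0,1\}^U$, where $z_i=1$ means that object $i$ has label $-1$. We call such an object a *surprise*. Soft labelings are vectors in $[0,1]^U$. The semi-supervised objective and the *gain* of $\mathbf w$ are
$$
R^{\rm semi}(\mathbf w,\mathbf z)=R(\mathbf w)+\sum_{i=1}^U\big[(1-z_i)\phi(\mathbf x_i^\top\mathbf w)+z_i\phi(-\mathbf x_i^\top\mathbf w)\big],
$$
$$
G(\mathbf w,\mathbf z)=R^{\rm semi}(\mathbf w_{\rm sup},\mathbf z)-R^{\rm semi}(\mathbf w,\mathbf z).
$$
A *problem* consists of the labeled data, the regularizer, $\mathbf w_{\rm sup}$ and the unlabeled objects. A *procedure* is a random vector $\mathbf W$ whose distribution may depend on the problem.

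**Definition 1.** For $\gamma>0$, a procedure is *$(\delta,\gamma)$-safe* if
$$
\Pr\big(G(\mathbf W,\mathbf z)\ge\gamma\big)\ge1-\delta\qquad\text{for every }\mathbf z\in\{0,1\}^U .
$$
For a given problem, $\delta^*$ is the infimum of the $\delta$ for which a $(\delta,\gamma)$-safe procedure exists for some $\gamma>0$. For a given loss, $\Gamma_\phi(\delta)$ is the supremum of the $\gamma$ for which one exists on some problem, or $0$ if there is no such $\gamma$.

Requiring $\gamma>0$ prevents a procedure from succeeding by returning $\mathbf w_{\rm sup}$. By averaging, a $(\delta,\gamma)$-safe procedure satisfies
$$
\Pr\big(G(\mathbf W,\mathbf Z)<\gamma\big)\le\delta \tag{1}
$$
for every random hard labeling $\mathbf Z$ independent of $\mathbf W$.

### 2.2 Responsibilities and Scales

For $a\ge0$, let $A(a)$ and $B(a)$ be the right derivatives of $a\mapsto-\phi(a)$ and $a\mapsto\phi(-a)$. Both are right-continuous, $A$ is decreasing, $B$ is increasing, and $0\le A\le B$. With $0/0=0$, define
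$$
\varepsilon(a)=\frac{A(a)}{A(a)+B(a)},\qquad \psi(a)=\phi(-a)-\phi(a).
$$
Then $\varepsilon$ is decreasing and right-continuous, with values in $[0,\frac12]$. The number $\varepsilon_i=\varepsilon(s_i)$ is the *responsibility* that Krijthe and Loog (2018) assign to the surprising label. We write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_U)$.

An object with score $a$ has loss $\phi(a)+z\psi(a)$. The right derivative of $\psi$ is $\psi'=A+B$, so
$$
\phi(a)-\phi(b)=\int_a^b\varepsilon\,d\psi\qquad(0\le a\le b). \tag{2}
$$
Changing a score thus amounts to a bet on the label. The change in $\psi$ is the stake, and $\varepsilon$ sets the odds.

**Definition 2.** For $k\ge1$, the $k$th *scale* of $\phi$ is
$$I_k=\{a\ge0:\ 2^{-k-1}<\varepsilon(a)\le2^{-k}\}.$$
Its *capacity* $J_k$ is the length of $\psi(I_k)$. If $\varepsilon_i>0$, object $i$ *occupies* the scale $k_i$ for which $s_i\in I_{k_i}$.

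A nonempty scale is an interval $[a,b)$ on which $\psi$ is continuous and strictly increasing. Hence $J_k>0$ exactly when $I_k$ is nonempty. If infinitely many scales are nonempty, each is bounded and every $J_k$ is finite.

## 3 Limits of Randomized Semi-supervision

We first bound the gain by a linear function of the labeling. We then construct a small family of random labelings such that every classifier has a constant probability of failing on one of them.

**Lemma 1.** *Fix $\mathbf w$.*

*(i) For every $\mathbf z\in[0,1]^U$,*
$$G(\mathbf w,\mathbf z)\le(\mathbf w-\mathbf w_{\rm sup})^\top\mathbf v(\mathbf z),\qquad \mathbf v(\mathbf z)=\sum_i\psi'(s_i)(\varepsilon_i-z_i)\mathbf x_i .$$

*(ii) Put $h_i=\big(\phi(\mathbf x_i^\top\mathbf w)-\phi(s_i)\big)/\varepsilon_i$ if $\varepsilon_i>0$, and $h_i=0$ otherwise. If $z_i=0$ whenever $\varepsilon_i=0$, then*
$$G(\mathbf w,\mathbf z)\le\mathbf h^\top(\mathbf z-\boldsymbol\varepsilon).$$

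*Proof.* Let $G_i(z_i)$ be the contribution of unlabeled object $i$, an affine function of $z_i$. Since $R(\mathbf w)\ge R(\mathbf w_{\rm sup})$, we have $G\le\sum_iG_i$. Convexity gives
$$
G_i(z_i)\le(\mathbf x_i^\top\mathbf w-s_i)\big[(1-z_i)A(s_i)-z_iB(s_i)\big]=(\mathbf x_i^\top\mathbf w-s_i)\,\psi'(s_i)(\varepsilon_i-z_i).
$$
This proves (i) and shows that $G_i(\varepsilon_i)\le0$.

If $\varepsilon_i=0$, we get $G_i(0)\le0$. Otherwise $G_i(0)=-h_i\varepsilon_i$, and $(1-\varepsilon_i)G_i(0)+\varepsilon_iG_i(1)\le0$ gives $G_i(1)\le h_i(1-\varepsilon_i)$. This proves (ii). ∎

Taking $\mathbf z=\boldsymbol\varepsilon$ recovers the observation of Krijthe and Loog (2018) that one soft labeling defeats all classifiers at once. So randomization is useless against soft labelings, and it cannot make the *expected* gain positive for all hard ones. What remains is how well hard labelings can imitate $\boldsymbol\varepsilon$ in probability.

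For $\mathbf p\in[0,1]^U$, let $\mathbf Z_{\mathbf p}$ have independent Bernoulli$(p_i)$ coordinates. Call $\mathbf p$ *balanced* if every $p_i$ lies in $\{0\}\cup[\frac13,\frac23]$. The next lemma collects two small-deviation bounds of a standard kind (Berger, 1997; Feige, 2006; He et al., 2010). The supplementary material proves these versions.

**Lemma 2.** *Let $X=\mathbf h^\top(\mathbf Z_{\mathbf p}-\mathbf p)$ with $\mathbf h\in\mathbb R^U$.*

*(i) If $\mathbf p$ is balanced, then $\Pr(X\le0)\ge1/8$.*

*(ii) If $b>0$, all $p_i\le2/3$ and all $h_i\ge-b$, then $\Pr(X\le b)\ge1/128$.*

### 3.1 The Probability of Improvement

Drawing labels independently from $\boldsymbol\varepsilon$ does not suffice, because a learner can bet against rare surprises. Instead we write $\boldsymbol\varepsilon$ as a mixture in which surprises are either absent or common.

For $m\in\{1,2,\dots,\infty\}$ and $u\in[0,1]$, put
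$$
\beta_i=\tfrac32\,2^{-\min(k_i,m)},\qquad p_i(u)=\frac{\varepsilon_i}{\beta_i}\,\mathbf 1\{u\le\beta_i\}, \tag{3}
$$
with $p_i(u)=0$ if $\varepsilon_i=0$. Then $\int_0^1\mathbf p(u)\,du=\boldsymbol\varepsilon$. The ratio $\varepsilon_i/\beta_i$ is always at most $2/3$, and it exceeds $1/3$ when $k_i\le m$.

**Theorem 1.** *If the unlabeled objects span a space of dimension $r$ and occupy $K$ scales, then*
$$
\delta^*\ge\max\Big\{\frac1{r+1},\ \frac1{8(K+1)}\Big\}.
$$

*Proof.* Let $\mathbf W$ be $(\delta,\gamma)$-safe. The map $\mathbf v$ is affine and $\mathbf v(\boldsymbol\varepsilon)=\mathbf 0$, so $\mathbf 0$ lies in the convex hull of the vectors $\mathbf v(\mathbf z)$ with $\mathbf z$ hard. By Carathéodory's theorem, $r+1$ of them suffice. By Lemma 1(i), every $\mathbf w$ has nonpositive gain on one of these $r+1$ labelings. Hence $(r+1)\delta\ge1$.

Next take $m=\infty$ in (3). Then $\mathbf p(u)$ takes $K+1$ values, all balanced. Fix $\mathbf w$, with $\mathbf h$ as in Lemma 1(ii). Since these values average to $\boldsymbol\varepsilon$, one of them satisfies $\mathbf h^\top(\mathbf p-\boldsymbol\varepsilon)\le0$. Lemmas 1(ii) and 2(i) therefore give
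$$\sum_{\mathbf p}\Pr\big(G(\mathbf w,\mathbf Z_{\mathbf p})\le0\big)\ge\frac18,$$
where the sum runs over the $K+1$ values. Averaging over $\mathbf w=\mathbf W$ and applying (1) yields $(K+1)\delta\ge1/8$. ∎

### 3.2 Beyond the Sign of the Gain

The number of occupied scales can be arbitrarily large. When the capacities are bounded, however, only the first $O(\log(1/\gamma))$ scales help in gaining $\gamma$. All later ones can be handled by a single random labeling, however many objects they contain.

**Theorem 2.** *Suppose $J_k\le J$ for all $k$, where $0<J<\infty$. If $m\ge1$ is an integer and $\delta<1/(8m+128)$, then*
$$\Gamma_\phi(\delta)\le6J\,2^{-m}.$$

*Proof.* Put $\alpha=\frac32 2^{-m}$. Suppose $\mathbf W$ is $(\delta,\gamma)$-safe on some problem, with $\gamma>6J2^{-m}=4J\alpha$.

Fix $\mathbf w$. If $\varepsilon_i>0$, monotonicity of $\phi$ and (2) give
$$
\phi(s_i)-\phi(\mathbf x_i^\top\mathbf w)\le\sum_{k\ge k_i}2^{-k}J_k\le2^{1-k_i}J\le4J\varepsilon_i .
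$$
Thus $h_i\ge-4J$ for all $i$.

Use (3) with this $m$. For $u>\alpha$, the vector $\mathbf p(u)$ ranges over a set $\mathcal P$ of at most $m$ balanced vectors. For $u\le\alpha$, it equals a single vector $\mathbf p^*$. There are two cases.

If $\mathbf h^\top(\mathbf p-\boldsymbol\varepsilon)<\gamma$ for some $\mathbf p\in\mathcal P$, then $G(\mathbf w,\mathbf Z_{\mathbf p})<\gamma$ with probability at least $1/8$, by Lemmas 1(ii) and 2(i).

Otherwise, the identity $\int_0^1\mathbf h^\top(\mathbf p(u)-\boldsymbol\varepsilon)\,du=0$ forces
$$\mathbf h^\top(\mathbf p^*-\boldsymbol\varepsilon)\le-\frac{1-\alpha}{\alpha}\gamma .$$
By Lemmas 1(ii) and 2(ii), with probability at least $1/128$ we then have
$$G(\mathbf w,\mathbf Z_{\mathbf p^*})\le4J+\gamma-\gamma/\alpha<\gamma .$$

In both cases,
$$
8\sum_{\mathbf p\in\mathcal P}\Pr\big(G(\mathbf w,\mathbf Z_{\mathbf p})<\gamma\big)+128\Pr\big(G(\mathbf w,\mathbf Z_{\mathbf p^*})<\gamma\big)\ge1 .
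$$
Neither $\mathcal P$ nor $\mathbf p^*$ depends on $\mathbf w$. Averaging over $\mathbf W$ and applying (1) gives $(8m+128)\delta\ge1$, a contradiction. ∎

**Remark 1.** Theorem 2 and the second bound of Theorem 1 use only the scores of a classifier and the optimality of $\mathbf w_{\rm sup}$ for $R$. They hold unchanged for nonlinear classifiers.

## 4 Possibilities for Randomized Semi-supervision

Our procedures adapt the gambler's martingale. Arrange objects in order of increasing confidence, and pick a position $j$ at random. Bet that there is no surprise at position $j$, and hedge by betting on surprises at all later positions. The hedges are cheap, because the supervised classifier considers those surprises much less likely. The combination loses only if the *last* surprise is exactly at position $j$, and for a fixed labeling this is true of only one $j$.

### 4.1 Improvement on a Given Data Set

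For linearly independent objects, such as distinct points under a Gaussian kernel, the number of occupied scales determines $\delta^*$ up to a factor $16$.

**Theorem 3.** *Suppose the unlabeled objects are linearly independent and occupy $K$ scales. Suppose $R$ is differentiable at $\mathbf w_{\rm sup}$ and $\phi$ is differentiable at every $\pm s_i$. Then*
$$
\frac1{8(K+1)}\le\delta^*\le\frac2{K+2}.
$$

*Proof.* The lower bound is in Theorem 1, and the upper bound is trivial for $K=0$. Otherwise, select one object from every second occupied scale. Number these objects $1,\dots,m$ by increasing scale, where $m=\lceil K/2\rceil$. Then
$$
\sum_{l=1}^m\varepsilon_l\le\frac23<1,\qquad \sum_{l=j+1}^m\varepsilon_l\le\frac{2^{-k_j}}3<\varepsilon_j\quad(1\le j\le m). \tag{4}
$$
By linear independence, for $j=0,\dots,m$ there is a vector $\mathbf u_j$ such that $\psi'(s_i)\,\mathbf x_i^\top\mathbf u_j$ equals $1$ for $i=j$, equals $-1$ for $j<i\le m$, and vanishes for all other $i$.

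The gradient of $G(\cdot,\mathbf z)$ at $\mathbf w_{\rm sup}$ is $\mathbf v(\mathbf z)$. With the convention $\varepsilon_0=z_0=1$,
$$
\mathbf u_j^\top\mathbf v(\mathbf z)=\Big(\varepsilon_j-\sum_{l=j+1}^m\varepsilon_l\Big)+\Big(\sum_{l=j+1}^mz_l-z_j\Big).
$$
The first term is positive by (4). The second is nonnegative unless $j$ equals $j(\mathbf z)=\max\{l\le m:z_l=1\}$.

There are finitely many pairs $(j,\mathbf z)$. Hence there are $\tau,\gamma>0$ such that $G(\mathbf w_{\rm sup}+\tau\mathbf u_j,\mathbf z)\ge\gamma$ whenever $j\ne j(\mathbf z)$. Choosing $j$ uniformly fails with probability at most $1/(m+1)\le2/(K+2)$. ∎

**Remark 2.** Some restriction on the objects is needed. Suppose $V=\sum_i\psi'(s_i)^2\varepsilon_i(1-\varepsilon_i)\mathbf x_i\mathbf x_i^\top$ is invertible, and let $\ell=\max_i\psi'(s_i)^2\mathbf x_i^\top V^{-1}\mathbf x_i$. For $\mathbf u\ne\mathbf 0$, the variable $\mathbf u^\top\mathbf v(\mathbf Z_{\boldsymbol\varepsilon})$ is a sum of independent centered terms, each bounded by $\sqrt\ell$ times the standard deviation of the sum. By the Berry–Esseen theorem, its distribution function is within $\sqrt\ell$ of a centered normal one. Lemma 1(i) then gives $\delta^*\ge\frac12-\sqrt\ell$. With many well-spread objects in a fixed dimension, one can therefore do little better than a fair coin.

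### 4.2 Large Improvements

To obtain large gains, we replace single objects by blocks of identical ones. We first show that the labeled data need not stand in the way.

**Lemma 3.** *Suppose $\mathbf w_{\rm sup}\neq\mathbf 0$ and $d>m$. Given scores $s_1,\dots,s_m\ge0$, finitely many target vectors in $\mathbb R^m$ and $\zeta>0$, there are linearly independent $\mathbf x_1,\dots,\mathbf x_m$ with $\mathbf x_j^\top\mathbf w_{\rm sup}=s_j$ such that each target equals $(\mathbf x_j^\top\mathbf w)_{j\le m}$ for some $\mathbf w$ with $R(\mathbf w)\le R(\mathbf w_{\rm sup})+\zeta$.*

*Proof.* Take orthonormal $\mathbf e_1,\dots,\mathbf e_m$ orthogonal to $\mathbf w_{\rm sup}$, and put $\mathbf x_j=s_j\mathbf w_{\rm sup}/\|\mathbf w_{\rm sup}\|^2+C\mathbf e_j$. The target $\mathbf a$ is attained by $\mathbf w=\mathbf w_{\rm sup}+C^{-1}\sum_j(a_j-s_j)\mathbf e_j$. Since $R$ is continuous, any sufficiently large $C$ works. ∎

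If some scale is nonempty, then $A(0)>0$. A single nonzero labeled object with a ridge penalty then gives $\mathbf w_{\rm sup}\ne\mathbf 0$, in any dimension.

**Theorem 4.** *Suppose infinitely many $J_k$ are positive. Let $m\ge1$, and take any labeled data with $\mathbf w_{\rm sup}\ne\mathbf 0$ and $d>m$.*

*(i) For some $\gamma>0$, there are unlabeled objects spanning $m$ dimensions that admit a $(\frac1{m+1},\gamma)$-safe procedure.*

*(ii) If $\sup_kJ_k=\infty$, this holds for every $\gamma>0$.*

By Theorem 1, the failure probability $1/(m+1)$ is optimal for objects spanning $m$ dimensions.

*Proof.* We will choose nonempty scales $k_1<\dots<k_m$ and block sizes $n_1,\dots,n_m$. Put $k_0=0$ and write
$$\eta_j=2^{-k_j},\qquad t_j=8\gamma/\eta_j,\qquad c_j=J_{k_j}/2\quad\text{(the last for }j\ge1).$$
We claim that the following conditions suffice:
$$
\sum_{l>j}n_l\eta_l\le\frac{\eta_j}4\quad(j\ge0),\qquad t_j\le n_jc_j\quad(j\ge1),\qquad t_j\le c_l\quad(0\le j<l). \tag{5}
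$$

Let block $l$ consist of $n_l$ copies of one object, whose score is mapped by $\psi$ to the midpoint of $\psi(I_{k_l})$. For $j=0,\dots,m$, classifier $j$ changes the scores as follows:

- blocks $l<j$ are left alone;
- on block $j$, if $j\ge1$, the value of $\psi$ is raised by $t_j/n_j$;
- on blocks $l>j$, the value of $\psi$ is lowered by $t_j$.

By (5), every score stays in the closure of its scale. Lemma 3 realizes these classifiers at a cost of at most $\gamma$ in $R$.

By (2), raising $\psi$ by $t$ on an object of block $l$ gains at least $t(\eta_l/2-z)$. Lowering it by $t$ gains at least $t(z-\eta_l)$. Let $N_l$ count the surprises in block $l$, and let $j(\mathbf z)$ be the last block with a surprise, or $0$ if there is none. For $j\ge1$ with $j\ne j(\mathbf z)$, the gain on the unlabeled objects is at least
$$
t_j\Big(\frac{\eta_j}2-\sum_{l>j}n_l\eta_l\Big)+t_j\Big(\sum_{l>j}N_l-\frac{N_j}{n_j}\Big)\ge\frac{t_j\eta_j}4=2\gamma .
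$$
For $j=0\ne j(\mathbf z)$, it is at least $t_0(1-\frac14)\ge2\gamma$. The total gain is therefore at least $\gamma$ for all but one $j$. Choosing $j$ uniformly proves the claim.

For (i), take $k_j\ge k_{j-1}+3$, all $n_j=1$, and
$$\gamma=\frac{\eta_m}{8}\min_lc_l. \tag{6}$$
Then (5) holds.

For (ii), fix $\gamma$. The capacities are finite and unbounded, so we can successively choose $k_j$ with
$$\eta_j+8\gamma/c_j\le\eta_{j-1}/8 .$$
Put $n_j=\lceil t_j/c_j\rceil$, which gives the second condition of (5). We have $\eta_j\le n_j\eta_j\le\eta_j+8\gamma/c_j\le\eta_{j-1}/8$, so the sum in the first condition is at most $\eta_j/7$. Finally, $c_l\ge64\gamma/\eta_{l-1}\ge t_j$ for $j<l$. ∎

The limits and the constructions together cover every loss.

**Corollary 1 (Trichotomy).** *Every decreasing convex margin-based loss falls under exactly one of the following cases.*

1. *Only finitely many capacities are positive, say $K$. Then $\Gamma_\phi(\delta)=0$ for $\delta<1/(8(K+1))$.*
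2. *Infinitely many are positive and $J=\sup_kJ_k<\infty$. Then, for $0<\delta<1/136$,*
$$0<\Gamma_\phi(\delta)\le2^{20}J\,2^{-1/(8\delta)} .$$
3. *Infinitely many are positive and $\sup_kJ_k=\infty$. Then $\Gamma_\phi(\delta)=\infty$ for every $\delta>0$.*

*Proof.* Case 1 follows from Theorem 1. The upper bound in case 2 is Theorem 2 with $m=\lceil1/(8\delta)\rceil-17$. The remaining claims follow from Theorem 4 with $m+1\ge1/\delta$. ∎

### 4.3 Relative Improvements

A large gain could still be a vanishing part of the total loss. For the exponential loss it need not be, and we can identify the optimal fraction.

**Theorem 5.** *Let $\phi(a)=e^{-a}$. Let $\rho(\delta)$ be the supremum of the $\rho\in(0,1)$ for which some problem admits a procedure with*
$$
\Pr\Big(R^{\rm semi}(\mathbf W,\mathbf z)\le(1-\rho)\,R^{\rm semi}(\mathbf w_{\rm sup},\mathbf z)\Big)\ge1-\delta\qquad\text{for every }\mathbf z\in\{0,1\}^U .
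$$
*Then, as $\delta\to0$,*
$$
\frac\delta2\le\rho(\delta)\le\frac\delta2+O\Big(\delta^2\log\frac1\delta\Big).
$$

The proof is given in the supplementary material.

## 5 Examples

Table 1 applies the classification to five losses.

**Table 1.** Responsibilities, capacities and the best guaranteed gain as $\delta\to0$.

| Name | $\phi(a)$ | $\varepsilon(a)$ for $a\ge0$ | $J_k$ | $\Gamma_\phi(\delta)$ |
|---|---|---|---|---|
| Hinge | $\max(1-a,0)$ | $\frac12\mathbf 1\{a<1\}$ | $2\cdot\mathbf 1\{k=1\}$ | $0$ |
| Logistic | $\log(1+e^{-a})$ | $\frac1{1+e^a}$ | $\log\frac{2^{k+1}-1}{2^k-1}$ | $2^{-\Theta(1/\delta)}$ |
| Squared hinge | $\max(1-a,0)^2$ | $\frac12\max(1-a,0)$ | $2^{2-k}$ | $2^{-\Theta(1/\delta)}$ |
| Exponential | $e^{-a}$ | $\frac1{1+e^{2a}}$ | $\Theta(2^{k/2})$ | $\infty$ |
| Distance-weighted | $1-a$ if $a\le\frac12$, else $\frac1{4a}$ | $\min(\frac12,\frac1{1+4a^2})$ | $\Theta(2^{k/2})$ | $\infty$ |

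The three decreasing losses examined by Krijthe and Loog (2018) fall into three different classes. The support vector machine cannot be beaten with probability above $1/2$ on any data set. Logistic regression can be beaten with probability arbitrarily close to one, but then only barely. Under the exponential loss, both the probability and the gain can be large.

The last row is the loss of distance-weighted discrimination (Marron et al., 2007). It is Lipschitz, so unbounded gains do not require a rapidly growing loss. The supplementary material contains the calculations.

## 6 Discussion

The closest result is the impossibility theorem of Krijthe and Loog (2018), reviewed by Mey and Loog (2019). The setting and the responsibilities are theirs, and their theorem corresponds to $\delta=0$. At that endpoint it matters only that the responsibilities lie in $[0,1]$. For $\delta>0$, it matters how they approach $0$ and $1$. To our knowledge, the randomized question has not been studied before.

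Other relaxations of safety change what is known about the labels. Li and Zhou (2015) restrict the labeling to one produced by a low-density separator. Sokolovska et al. (2008) average over a random sample and obtain an asymptotic guarantee, while Mani et al. (2025) show that a related guarantee for mean estimation can fail at finite sample sizes. We keep every labeling and fix the sample. Comparing two procedures by how often one beats the other goes back to Pitman (1937).

For the logistic loss, the best earlier bound we know comes from competitive optimality in coding and investment (Bell and Cover, 1980; Barron, 1985; Cover, 1991). The gain on the unlabeled objects is a log-likelihood ratio, so Markov's inequality under $\mathbf Z_{\boldsymbol\varepsilon}$ gives
$$\Gamma_\phi(\delta)\le\log\frac1{1-\delta}\approx\delta .$$
That bound is attained if the challenger may predict the labels jointly: it can delete one of $2^U$ equally likely labelings at random and renormalize. A classifier predicts each label separately. Theorem 2 shows that this lowers the bound from order $\delta$ to $2^{-\Omega(1/\delta)}$, uniformly in $U$. We do not determine the constant in the exponent, which our bounds place between $1/8$ and $1$.

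The boundary between the second and third classes resembles a condition from online learning. Equation (2) is a form of the integral representation of proper losses (Schervish, 1989). For a smooth loss that is bounded below and has $\phi''>0$, let $H(p)=\inf_a[(1-p)\phi(a)+p\phi(-a)]$. Then $H'(\varepsilon(a))=\psi(a)$, so $J_k$ is the integral of $|H''|$ over $(2^{-k-1},2^{-k}]$. Mixability corresponds to boundedness of $p(1-p)|H''(p)|$ (van Erven et al., 2012). Bounded capacity is this condition averaged over dyadic intervals.

Our positive results also show how little a high probability of improvement says by itself. By Lemma 1, no procedure has positive expected gain when the labels are drawn from the responsibilities. Frequent gains are paid for by rare, larger losses. Moreover, the data sets in Theorems 4 and 5 are constructed for the purpose and can be very large. Theorems 1 and 2 hold on every data set, and Theorem 3 holds on every data set that meets its conditions.

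## 7 Conclusion

Randomization allows a semi-supervised procedure to beat the supervised classifier with high probability for every labeling, even when the loss is decreasing. For linearly independent objects, the attainable probability is governed by the number of scales their responsibilities occupy. The attainable gain is governed by the capacities of the loss, and at high confidence it is zero, exponentially small or unbounded.

## Supplementary Material

### Proof: Lemma 2

Let $Y$ be centered, with $\mathbb EY^2=1$ and $\mathbb EY^4\le\kappa$. Hölder's inequality gives $\mathbb E|Y|\ge\kappa^{-1/2}$ and
$$\tfrac12\mathbb E|Y|=\mathbb E\max(-Y,0)\le\kappa^{1/4}\Pr(Y<0)^{3/4}.$$
Hence $\Pr(Y<0)\ge2^{-4/3}/\kappa$. After rescaling, every centered $Y$ satisfies
$$
\mathbb EY^4\le\tfrac{37}{12}(\mathbb EY^2)^2\quad\Longrightarrow\quad\Pr(Y\le0)\ge\tfrac18 . \tag{7}
$$
With $\nu_i=p_i(1-p_i)$ and $\sigma^2=\mathbb EX^2=\sum_ih_i^2\nu_i$, we have
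$$
\mathbb EX^4=3\sigma^4+\sum_ih_i^4\nu_i(1-6\nu_i).
$$
For balanced $\mathbf p$, each $\nu_i$ is $0$ or at least $2/9$. The last sum is then nonpositive, and (7) proves (i).

For (ii), first suppose that all $|h_i|\le b$. Then $\mathbb EX^4\le3\sigma^4+b^2\sigma^2$. Let $Y=X\pm b$ with an independent fair sign. We get
$$
\mathbb EY^4\le3\sigma^4+7b^2\sigma^2+b^4=\tfrac{37}{12}(\sigma^2+b^2)^2-\tfrac1{12}(\sigma^2-5b^2)^2 .
$$
By (7), $\Pr(X\le b)\ge\Pr(Y\le0)\ge1/8$.

In general, list the indices with $h_i>b$ in order of decreasing $h_i$. If their $p_i$ sum to at least $1$, let $S$ be the shortest initial segment with this property and put $b'=\min_{i\in S}h_i$. Otherwise let $S$ contain all of them and put $b'=b$. In both cases,
$$\sum_{i\in S}p_i\le\tfrac53,\qquad |h_i|\le b'\ \ (i\notin S),\qquad b'-\sum_{i\in S}h_ip_i\le b .$$
Since $1-p\ge3^{-3p/2}$ on $[0,\frac23]$, all coordinates of $\mathbf Z_{\mathbf p}$ in $S$ vanish with probability at least $3^{-5/2}>1/16$. Independently, by the bounded case, the terms outside $S$ sum to at most $b'$ with probability at least $1/8$. When both events occur, $X\le b$. ∎

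### Proof: Theorem 5

**Lower bound.** Let $\delta<1/2$, $m=\lceil1/\delta\rceil-1\ge2$ and $\theta=\sqrt{1-1/m}$. Take labeled data as in Lemma 3, and put $R_0=R(\mathbf w_{\rm sup})+1$. Fix $Q>1$ and let $g=QR_0$. Starting from $n_0=0$, choose increasing integers $n_1,\dots,n_m$ with
$$
\frac{n_l}g\ge Q\Big(\frac{Qn_{l-1}^2}g+\frac{mg}\theta+R_0\Big). \tag{8}
$$
Block $l$ consists of $n_l$ copies of an object with score $\log(n_l/g)>0$. Under $\mathbf w_{\rm sup}$, a block without surprises has loss $g$, and each surprise in block $l$ has loss $n_l/g$.

For $j=0,\dots,m$, classifier $j$ adds $\log Q$ to the score of block $j$ (if $j\ge1$) and $\log\theta$ to the scores of all other blocks. Lemma 3 realizes these classifiers with $R\le R_0$. Define $j(\mathbf z)$ as in the proof of Theorem 4, and let $j\ne j(\mathbf z)$.

If $\mathbf z=\mathbf 0$, then $j\ge1$. The loss of $\mathbf w_{\rm sup}$ is at least $mg$, and the new loss is at most
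$$\frac{(m-1)g}\theta+\frac gQ+R_0=\theta mg+\frac{2g}Q\le\Big(\theta+\frac1Q\Big)mg .$$

Otherwise let $l=j(\mathbf z)$, and let $E\ge n_l/g$ be the loss of $\mathbf w_{\rm sup}$ on the surprises outside block $j$. Block $j$ can contain surprises only if $j<l$. By (8), the new loss is therefore at most
$$\theta E+\frac{Qn_{l-1}^2}g+\frac{mg}\theta+R_0\le\Big(\theta+\frac1Q\Big)E .$$

A uniformly chosen $j$ thus achieves the ratio $\theta+1/Q$, except with probability $1/(m+1)\le\delta$. Letting $Q\to\infty$ gives $\rho(\delta)\ge1-\theta\ge1/(2m)\ge\delta/2$.

**Upper bound.** Suppose $\mathbf W$ attains the fraction $\rho$. Put $m=\lceil\log_2(1/\delta)\rceil$ and $\tau=2^{-m}\le\delta$. Assume $\delta$ is small enough that $m\ge3$ and $8m\delta<1$.

Write $a_i=e^{-s_i}$ and $b_i=e^{s_i}$, so that $\varepsilon_i=a_i/(a_i+b_i)$. For a classifier $\mathbf w$, with $\mathbf h$ as in Lemma 1(ii), define the affine function
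$$
\Lambda(\mathbf z)=\mathbf h^\top(\mathbf z-\boldsymbol\varepsilon)-\rho\sum_i\big[(1-z_i)a_i+z_ib_i\big].
$$
Since $R\ge0$, Lemma 1(ii) shows that $\mathbf w$ fails on every hard labeling with $\Lambda(\mathbf z)<0$. Also $h_i\ge-a_i/\varepsilon_i=-(a_i+b_i)$. Consequently,
$$
\Lambda(\mathbf z)\ge\Lambda(\mathbf 0)-(1+\rho)\sum_iz_i(a_i+b_i),\qquad
\Lambda(\boldsymbol\varepsilon)=-2\rho\sum_i(1-\varepsilon_i)a_i<0. \tag{9}
$$

Let $T=\{i:\varepsilon_i\le\tau\}$ and $M=\sum_{i\in T}a_i$. With $\beta_i=\frac322^{-k_i}$, define
$$
p_i(u)=\begin{cases}\mathbf 1\{u\le\varepsilon_i\},&i\in T,\\[2pt] (\varepsilon_i/\beta_i)\,\mathbf 1\{\tau<u\le\tau+\beta_i\},&i\notin T.\end{cases}
$$
Again $\int_0^1\mathbf p(u)\,du=\boldsymbol\varepsilon$. For $u\le\tau$, the vector $\mathbf p(u)$ is a hard labeling. For $u>\tau$ it takes at most $m$ values, all balanced. One of these is $\mathbf 0$, because $\tau+\beta_i<1$.

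Call $\mathbf w$ *exposed* if $\Lambda(\mathbf p(u))<0$ for some $u>\tau$. By Lemma 2(i), applied to the coefficients of $\Lambda$, an exposed classifier fails with probability at least $1/8$ on one of at most $m$ fixed random labelings. So $\mathbf W$ is exposed with probability at most $8m\delta$. If $T$ were empty, $\Lambda(\boldsymbol\varepsilon)<0$ would make every classifier exposed. Hence $M>0$.

For $u\le\tau$, put $\omega(u)=\sum_ip_i(u)(a_i+b_i)$. Then $\int_0^\tau\omega=M$. If $\mathbf w$ is not exposed, then $\Lambda(\mathbf 0)\ge0$, and (9) gives
$$
\Lambda(\mathbf p(u))\ge-(1+\rho)\,\omega(u),\qquad
\int_0^\tau\Lambda(\mathbf p(u))\,du\le\Lambda(\boldsymbol\varepsilon)\le-2\rho(1-\tau)M .
$$
It follows that
$$
\int_0^\tau\mathbf 1\{\Lambda(\mathbf p(u))<0\}\,\frac{\omega(u)}M\,du\ge\frac{2\rho(1-\tau)}{1+\rho}.
$$
The probability density $\omega/M$ does not depend on $\mathbf w$. Drawing $u$ from it and using the hard labeling $\mathbf p(u)$, we conclude that
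$$
\delta\ge(1-8m\delta)\,\frac{2\rho(1-\tau)}{1+\rho}.
$$
Thus $\rho\le\delta/2+O(\delta^2\log(1/\delta))$. ∎

### Example: Support Vector Machine

For the hinge loss, $B=1$ and $A(a)=\mathbf 1\{a<1\}$. The only nonempty scale is $I_1=[0,1)$, on which $\psi(a)=2a$. Every $\varepsilon_i$ is $0$ or $\frac12$, so $\mathbf 0$ and $2\boldsymbol\varepsilon$ are hard labelings with midpoint $\boldsymbol\varepsilon$. By Lemma 1, no classifier gains on both. Hence $\delta^*\ge\frac12$ on every problem.

### Example: Logistic Loss

Here $\psi(a)=a$, and $I_k$ has left endpoint $\log(2^k-1)$. So $\log2<J_k\le\log3$. We show that, for $0<\delta<1/136$,
$$
\frac{\delta^2}{30}\,2^{-1/\delta}\le\Gamma_\phi(\delta)\le2^{21}\,2^{-1/(8\delta)} .
$$
The upper bound follows from Corollary 1.

For the lower bound, let $m=\lceil1/\delta\rceil-1$ and $t=1/m$. Take $m$ objects with $\varepsilon_j=(1+e^{2t})^{-j}$, and put $\varepsilon_0=z_0=1$. Then $\sum_{l>j}\varepsilon_l\le e^{-2t}\varepsilon_j$. Subtracting a real number $h$ from the score of an object gains
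$$hz-\log\big(1+\varepsilon(e^h-1)\big)\ge hz-\varepsilon(e^h-1).$$
Let classifier $j$ raise score $j$ by $t$ and lower all later scores by $t$. Its gain on the unlabeled objects is at least
$$
t\Big(\sum_{l>j}z_l-z_j\Big)+\varepsilon_j(1-e^{-t})^2 .
$$
This also holds for $j=0$, where no score is raised, because $t\ge1-e^{-t}$.

The first term is nonnegative for all but one $j$. The second is at least $e^{-2}2^{-m}/(4m^2)$, which exceeds $\delta^22^{-1/\delta}/30$. Lemma 3 makes the cost in $R$ arbitrarily small, which completes the proof.

### Example: Squared Hinge Loss

On $[0,1]$ we have $\varepsilon(a)=(1-a)/2$ and $\psi(a)=4a$. The scale $I_k$ has length $2^{-k}$, so $J_k=2^{2-k}$. Taking $k_j=3j$ in (6) gives $\Gamma_\phi(\frac1{m+1})\ge2^{-6m-2}$. With Corollary 1, this yields $\Gamma_\phi(\delta)=2^{-\Theta(1/\delta)}$.

For this loss, randomly drawn data already allow improvement with probability tending to one. Fix the labeled data, and use a Gaussian kernel with a ridge penalty. Draw the unlabeled points independently from a continuous distribution under which the score $s_i$ has a density bounded above and away from zero near $1$.

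Scale $k$ then has probability $\Theta(2^{-k})$ for all $k$ beyond some constant $k_0$. With probability tending to one, every scale between $k_0$ and $\frac12\log_2U$ is occupied, and none beyond $2\log_2U$ is. Theorem 3, applied in the span of the feature vectors, gives $\delta^*=\Theta(1/\log U)$.

### Example: Exponential and Distance-weighted Losses

For the exponential loss, $\psi(a)=e^a-e^{-a}$, and the left endpoint of $I_k$ satisfies $e^a=\sqrt{2^k-1}$. For the distance-weighted loss, $\psi(a)=1+a-1/(4a)$ when $a\ge\frac12$, and the left endpoint of $I_k$ is $\frac12\sqrt{2^k-1}$ when $k\ge2$. In both cases $J_k=\Theta(2^{k/2})$, so the third case of Corollary 1 applies.
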